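# STABLE CONJUGATE DUALITY FOR CONCAVE MAXIMIZATION PROBLEMS AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thang and Truong proved that every positive weakly Pareto efficient solution of a concave homogeneous vector-maximization problem satisfies a duality equation with some dual vector. We prove a stable form of this theorem for $k\ge2$ upper semicontinuous criteria, defined on separate proper cones of total dimension $n$, and a feasible set that is a normal convex body. A single rule solves the duality equation within $\varepsilon$ at all weakly efficient solutions. Under this rule the logarithms of all dual criteria and all dual slacks are Lipschitz functions of the logarithms of the primal criteria, with constant
$$O\Big(\varepsilon^{-1}\sqrt{k\min\{k,\log(en/k)\}}\Big).$$
This order is optimal for all $2\le k\le n$ and $0<\varepsilon\le10^{-6}$, already for Leontief functions on polytopes. Letting $\varepsilon\to0$ gives the exact equation without any positivity assumption. We apply the construction to optimization over the weakly efficient set.

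*2020 Mathematics Subject Classification:* 90C29, 90C31, 49N15.

*Keywords:* Conjugate duality, weak efficiency, Lipschitz selection, Thompson metric.

## 1. Introduction

Thach's conjugate of an increasing homogeneous function $f:R^n_+\to R_+$ is
$$f^*(p)=\frac1{\sup\{f(x):\ p^Tx\le1,\ x\ge0\}},\qquad p\in R^n_+.$$
It was used for Leontief production problems in [13], and for vector problems with polyhedral concave criteria in [14]. Thang and Truong [15] treated continuous concave criteria $f_1(x^1),\dots,f_k(x^k)$ on a compact convex normal set $X$. Their strong duality theorem [15, Theorem 2.11] associates with each weakly Pareto efficient $x>0$ a vector $p$ in the dual feasible set $P$ such that
$$\sum_{i=1}^kf_i(x^i)f_i^*(p^i)=1,\tag{1.1}$$
and symmetrically. Nonconvex problems were considered in [1]. On general cones the same conjugation is known as duality of antinorms [11].

The theorem of [15] does not say how $p$ depends on $x$. Exact solutions of (1.1) may be forced to jump, so an arbitrarily small change of a plan can change its prices completely. The first aim of this article is to determine how stable the prices can be made when a gap $\varepsilon$ is allowed. Put
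$$b=\min\{k,\log(en/k)\},\qquad \Lambda=\sqrt{kb}\qquad(2\le k\le n).\tag{1.2}$$
We consider nonzero, nonnegative, upper semicontinuous, concave, homogeneous criteria on proper cones, and a normal convex body $X$. Theorem 2.8 gives one price rule that solves (1.1) within $\varepsilon$ on the whole weakly efficient set. If each criterion value changes by a factor at most $e^t$, then every nonnegative concave function on $P$, evaluated at the prices, changes by a factor at most $e^{C\Lambda t/\varepsilon}$. Here $C$ is an absolute constant. Theorem 2.9 shows that the order $\Lambda/\varepsilon$ is optimal for $\varepsilon\le10^{-6}$. Thus the optimal order is $\sqrt k/\varepsilon$ when $n=O(k)$, is $\sqrt{k\log k}/\varepsilon$ when $n=k^2$, and reaches $k/\varepsilon$ only when $n$ is exponential in $k$. Removing positivity from the exact theorem needs only a separation argument; our contribution is the stability estimate and its sharpness.

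Lipschitz continuity in norm of approximate subdifferentials is classical [6], but it does not control ratios near the boundary of $P$. Ratio estimates are known for soft-max functions on the simplex [3], and for gradient-stable approximations of certain monotone norms [7]. For a general $P$, averaging exact solutions against the norm-based noise of [5, 12] gives a constant of order $k/\varepsilon$. The mechanisms of [2, 4] achieve the order $\sqrt{k\log(1/\delta)}$ in differential privacy, but with an additive error $\delta$, which a ratio estimate cannot allow.

Our proof uses self-concordant barriers [8, 9, 10] and a noise modelled on those of [2] and [5]. The additional step is a change of variables that treats the criteria at several scales and yields $\log(en/k)$ in place of $\log n$. The lower bound uses a correlation argument in the spirit of the fingerprinting method (cf. [12]).

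The second aim is to approximate an optimization problem over the weakly efficient set by the maximization of a Lipschitz function of $k$ variables.

Section 2 treats first parametric scalar problems and then vector problems. Section 3 contains the application.

## 2. Stable Conjugate Duality

Throughout, $2\le k\le n$, the symbol $\|\cdot\|$ denotes the maximum norm, and $C,c$ are positive absolute constants whose values may change. A convex body is a compact convex set with nonempty interior. For nonnegative vectors let
$$d(y,y')=\inf\{t\ge0:\ e^{-t}y\le y'\le e^ty\}\in[0,\infty].$$
For interior points $p,p'$ of a convex body $Q$, the Thompson distance is
$$d_Q(p,p')=\sup_\ell|\log\ell(p)-\log\ell(p')|,$$
where $\ell$ runs over the affine functions that are positive on $\operatorname{int}Q$.

If $t>0$ and $d_Q(p,p')\le t$, then $(p'-e^{-t}p)/(1-e^{-t})\in Q$, since every such $\ell$ is nonnegative at this point. The same holds with $p,p'$ interchanged. Hence
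$$e^{-t}q(p)\le q(p')\le e^tq(p)\quad\text{for every concave }q:Q\to R_+.\tag{2.1}$$

### 2.1. Stable Solutions of Scalar-Maximization Problems

Let $Q\subset R^n$ be a convex body. Suppose that $H:R^k\times\operatorname{int}Q\to R$ is convex and $1$-Lipschitz in its first variable, and concave in its second. Consider the problems
$$\max H(z,p),\quad s.t.\ \ p\in\operatorname{int}Q.$$
The function $H$ is continuous, and $\overline H(z)=\sup_pH(z,p)$ is finite and $1$-Lipschitz.

**Theorem 2.1.** *For every $\varepsilon>0$ there is a map $\pi:R^k\to\operatorname{int}Q$ such that, for all $z,z'$,*
$$H(z,\pi(z))\ge\overline H(z)-\varepsilon,\qquad d_Q(\pi(z),\pi(z'))\le\frac{C\Lambda}{\varepsilon}\|z-z'\|.$$

The proof needs three lemmas. By [8], every convex body in $R^n$ has an $n$-self-concordant barrier $B$. This is a smooth function on $\operatorname{int}Q$, with positive definite Hessian, that tends to $+\infty$ at the boundary. Write $|a|_p=(a^T\nabla^2B(p)a)^{1/2}$. We use the following properties, valid for $p,p'\in\operatorname{int}Q$ [9, Theorems 4.1.5, 4.1.7 and 4.2.4]:

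- (B1) $p+a\in Q$ whenever $|a|_p\le1$;
- (B2) $(\nabla B(p')-\nabla B(p))^T(p'-p)\ge r^2/(1+r)$, where $r=|p'-p|_p$;
- (B3) $\nabla B(p)^T(p'-p)\le n$.

Let $\kappa$ be the even function on $(-1,1)$ with $\kappa(0)=0$ and $\kappa'(t)=(1-t)^{-8}-1$ for $t\ge0$. Thus $\kappa''(t)=8(1-|t|)^{-9}$.

**Lemma 2.2.** *There are a continuous map $p:R^k\to\operatorname{int}Q$ and a Lipschitz map $v:R^k\to(-1,1)^k$ with the following properties.*

(a) *$H(z,p(z))\ge\overline H(z)-3$ and $\sum_i(1-|v_i(z)|)^{-8}\le2k$.*

(b) *For $z,z'\in R^k$ put $\Delta z=z'-z$, $\Delta v=v(z')-v(z)$ and*
$$\Omega=\frac1k\sum_i\big(\kappa'(v_i(z'))-\kappa'(v_i(z))\big)(\Delta z_i-\Delta v_i).$$
*Then $0\le\Omega\le2\|\Delta z\|$ and $d_Q(p(z),p(z'))\le\log(2+n\Omega)$.*

(c) *Wherever the Jacobian $Jv(z)$ exists, its operator norm is at most $1$ for the norm $a\mapsto(\sum_i\kappa''(v_i(z))a_i^2)^{1/2}$.*

*Proof.* For fixed $z$ consider
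$$H(z-v,p)+\frac1k\sum_i\kappa(v_i)-\frac1nB(p),\qquad v\in(-1,1)^k,\ p\in\operatorname{int}Q.$$
This function is convex in $v$ and concave in $p$. Since $|H(z-v,p)-H(z,p)|\le1$ and $\overline H(z)<\infty$, its minimizers in $v$ and its maximizers in $p$ exist and lie in fixed compact convex subsets of the two domains. The minimax theorem on these subsets gives a saddle point $(v(z),p(z))$.

Write $v=v(z)$, $p=p(z)$, $u=z-v$ and $s_i=\kappa'(v_i)/k$. Optimality in $v$ says that $s$ is a subgradient of $H(\cdot,p)$ at $u$. Hence $\sum_i|s_i|\le1$, which is the second assertion of (a). Optimality in $p$ and (B3) give
$$H(u,\tilde p)-H(u,p)\le\tfrac1n\nabla B(p)^T(\tilde p-p)\le1,\qquad\forall\tilde p\in\operatorname{int}Q.\tag{2.2}$$
Since $\|u-z\|\le1$, the first assertion follows.

Use primes for the objects associated with $z'$. By (2.2) at both points and the subgradient inequalities,
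$$\begin{aligned}\tfrac1n(\nabla B(p')-\nabla B(p))^T(p'-p)&\le H(u,p)-H(u',p)+H(u',p')-H(u,p')\\&\le(s'-s)^T(u'-u)=\Omega.\end{aligned}$$
Thus $\Omega\ge0$. Since $\kappa'$ is increasing, we also have $\Omega\le(s'-s)^T\Delta z\le2\|\Delta z\|$.

With $r=|p'-p|_p$, property (B2) gives $r^2/(1+r)\le n\Omega$. Therefore $p(\cdot)$ is continuous and $1+r\le2+n\Omega$. If $r>0$, then $p-(p'-p)/r\in Q$ by (B1), so $\ell(p')\le(1+r)\ell(p)$ for every affine $\ell\ge0$ on $Q$. Interchanging the two points proves (b).

Finally, let $c_i$ be the mean value of $\kappa''$ between $v_i$ and $v_i'$. The inequality $\Omega\ge0$ and the Cauchy–Schwarz inequality give
$$\sum_ic_i(\Delta v_i)^2\le\sum_ic_i(\Delta z_i)^2.$$
By (a), the $c_i$ lie between $8$ and a constant depending only on $k$. So $v$ is Lipschitz, and letting $z'\to z$ gives (c). □

Next we define a smoothing density. Put
$$\lambda=\min\{k,\log(en)\}\ge1,\qquad\eta=\sqrt{\lambda/k},\qquad\omega(t)=\eta+\big(\max\{1-t^2,0\}\big)^2,$$
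$$\varphi=-2\log\omega,\qquad\Psi(\xi)=\sum_{i=1}^k\varphi(\xi_i),\qquad\rho(\xi)=Z^{-1}e^{-\Psi(\xi)-10\lambda\|\xi\|},$$
where $Z$ is the normalizing constant.

We have $|\omega'|\le4\sqrt\omega$, and $\omega'$ is Lipschitz with $\omega''\ge-4$ almost everywhere. Hence $\varphi''\le40/\omega$ almost everywhere, and $\sqrt\omega$ is $2$-Lipschitz. For $|u|\le\sqrt\eta/4$ it follows that $\omega(t-u)\ge\omega(t)/4$, and so
$$\varphi(t-u)\le\varphi(t)-u\varphi'(t)+80u^2/\omega(t).\tag{2.3}$$

**Lemma 2.3.** *The constant $Z$ is finite and $E_\rho\|\xi\|\le19$. Moreover, fix $z\in R^k$ and an affine function $\ell$ positive on $\operatorname{int}Q$. Let $G(\xi)=\ell(p(z+\xi))$, and let $\nu$ be the probability density proportional to $G\rho$. Then*
$$E_\nu\sum_i\omega(\xi_i)^{-2}\le24k.\tag{2.4}$$

*Proof.* Let $a=\int_{-1}^1\omega^2\ge256/315>3/4$. Since $\eta\le\omega$, for $R\ge1$ we have
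$$\int_{-R}^R\omega^2e^{\eta^2/\omega^2}\le\int_{-R}^R(\omega^2+2\eta^2)\le a+6\eta^2R\le ae^{8\eta^2R}.$$
Also $Z\ge a^ke^{-10\lambda}$. Summing over the shells $R-1\le\|\xi\|<R$ shows that $Z<\infty$ and
$$E_\rho\exp\Big(\lambda\|\xi\|+\eta^2\sum_i\omega(\xi_i)^{-2}\Big)\le e^{10\lambda}\sum_{R=1}^\infty e^{-9\lambda(R-1)+8\lambda R}\le e^{19\lambda}.\tag{2.5}$$
Jensen's inequality gives $E_\rho\|\xi\|\le19$.

If $\lambda=k$, then $\omega\ge1$ and (2.4) is clear. Suppose $\lambda=\log(en)$. By Lemma 2.2(b),
$$(2+2n\|\xi\|)^{-1}\le G(\xi)/G(0)\le2+2n\|\xi\|.$$
Jensen's inequality yields $E_\rho G\ge G(0)/(40n)$, and therefore $\nu/\rho\le80n^2e^{\lambda\|\xi\|}$. By (2.5) and Jensen's inequality once more,
$$\eta^2E_\nu\sum_i\omega(\xi_i)^{-2}\le\log(80n^2)+19\lambda\le24\lambda.\qquad\square$$

**Lemma 2.4.** *Let $G,\nu$ be as in Lemma 2.3. Let $V:R^k\to[-1,1]^k$ be Lipschitz, let $0<\tau\le\sqrt\eta/4$, and put $T(\xi)=\xi-\tau V(\xi)$. Suppose that $T$ is injective, that $G\circ T\ge e^{-A}G$ for a constant $A$, and that the eigenvalues $\mu_j$ of $\tau JV$ satisfy $|\mu_j|\le1/2$ almost everywhere. Then*
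$$E_\nu\big[V^T\nabla\Psi-\operatorname{div}V\big]\le\frac A\tau+10\lambda+80\tau E_\nu\sum_i\frac{V_i^2}{\omega(\xi_i)}+\frac1\tau E_\nu\sum_j|\mu_j|^2.$$

*Proof.* Put
$$W(\xi)=\frac{G(T\xi)\rho(T\xi)\,|\det JT(\xi)|}{G(\xi)\rho(\xi)}.$$
The change of variables formula for injective Lipschitz maps gives $E_\nu W\le1$, so $E_\nu\log W\le0$. Since $|\log(1-\mu)+\mu|\le|\mu|^2$ for complex $|\mu|\le1/2$,
$$\log|\det JT|\ge-\tau\operatorname{div}V-\sum_j|\mu_j|^2.$$
Together with (2.3), this gives
$$\log W\ge-A-10\lambda\tau+\tau(V^T\nabla\Psi-\operatorname{div}V)-80\tau^2\sum_i\frac{V_i^2}{\omega(\xi_i)}-\sum_j|\mu_j|^2.$$
All terms on the right are bounded. Taking expectations proves the lemma. □

*Proof of Theorem 2.1.* It suffices to treat $\varepsilon=41$. The general case follows by applying this one to $H(\gamma z,p)/\gamma$ with $\gamma=\varepsilon/41$. Define
$$\pi(z)=\int p(z+\xi)\rho(\xi)\,d\xi\in\operatorname{int}Q.$$
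By concavity and Lemmas 2.2(a) and 2.3,
$$H(z,\pi(z))\ge\overline H(z)-3-2E_\rho\|\xi\|\ge\overline H(z)-41.$$

Fix $z$ and $\ell$ as in Lemma 2.3, and a direction $h$ with $\|h\|\le1$. Since $p(\cdot)$ is bounded and continuous and $\log\rho$ is Lipschitz, $\pi$ is continuously differentiable. Differentiating the density gives
$$\partial_h\log\ell(\pi(z))=-E_\nu[h^T\nabla\log\rho]\le10\lambda+E_\nu[h^T\nabla\Psi].$$
As $\lambda\le b+\log k\le2\Lambda$, it remains to prove
$$E_\nu[h^T\nabla\Psi]\le C\Lambda.\tag{2.6}$$

*Case 1: $\log(en)\ge k$.* Here $\omega\ge1$, so $|\varphi'|\le8$. Also $b\ge k-\log k\ge k/2$. This gives (2.6).

In the remaining cases $b=\log(en/k)$ and $\lambda=\log(en)$. Put $\theta=\sqrt{b/k}$. Then $\theta\le\sqrt\eta$ and $b/\theta=k\theta=\Lambda$.

*Case 2: $\log(en)<k$ and $n>k^2$.* Apply Lemma 2.4 with $V\equiv h$ and $\tau=\theta/4$. By Lemma 2.2(b) we may take $A=\log(2+2n)\le Cb$. By (2.4), $E_\nu\sum_i1/\omega(\xi_i)\le Ck$. This gives (2.6).

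*Case 3: $\log(en)<k$ and $n\le k^2$.* Choose a $C^1$ partition of unity $(\chi_l)_{l\ge0}$ on $(-1,1)$ such that $0\le\chi_l\le1$, $|\chi_l'|\le C2^l$, and $\chi_l$ vanishes outside
$$I_l=\{t:\ 2^{-l-1}\le1-|t|\le2^{-l+1}\}.$$
Define vector fields $V^l$ by $V^l_i(\xi)=h_i\chi_l(v_i(z+\xi))$. By Lemma 2.2(a),
$$\#\{i:\ v_i(z+\xi)\in I_l\}\le512k\,2^{-8l}.\tag{2.7}$$
We therefore keep only the indices with $2^{8l}\le512k$, of which there are at most $C\log k$. Their fields satisfy $\sum_lV^l=h$, and hence $\sum_l\operatorname{div}V^l=0$ almost everywhere.

Put $\tau_l=c2^l\theta$. We have $\theta^2\le\log(ek)/k$, $2^l\le Ck^{1/8}$ and $\sqrt\eta\ge k^{-1/4}$. So the absolute constant $c$ can be chosen such that
$$\tau_l\le\sqrt\eta/4,\qquad\tau_l\le2^{-l-2},\qquad\tau_l\sup|\chi_l'|\le1/2.$$
We check the three hypotheses of Lemma 2.4 for $T(\xi)=\xi-\tau_lV^l(\xi)$.

First, suppose $T\xi=T\xi'$, and apply Lemma 2.2(b) to $z+\xi$ and $z+\xi'$. Then $|\Delta z_i|\le|\Delta v_i|/2$ for every $i$. Each term of $\Omega$ is thus negative if $\Delta v_i\ne0$, and zero otherwise. Since $\Omega\ge0$, we get $\Delta v=0$ and then $\xi=\xi'$. So $T$ is injective.

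Second, apply Lemma 2.2(b) to $z+\xi$ and $z+T\xi$. The $i$-th term of $\Omega$ is positive only if $\Delta v_i$ lies strictly between $0$ and $\Delta z_i=-\tau_lV_i^l(\xi)$. In that event $v_i(z+\xi)\in I_l$ and $|\Delta v_i|\le2^{-l-2}$, so $\kappa''\le C2^{9l}$ between the two values of $v_i$. Consequently
$$n\Omega\le Cn2^{9l}\tau_l^2\le C2^{11l}be^b,$$
and we may take $A=C(b+l)$.

Third, $JV^l=\operatorname{diag}(h_i\chi_l'(v_i))\,Jv$ almost everywhere. By Lemma 2.2(c), the eigenvalues of $\tau_lJV^l$ have modulus at most $\tau_l\sup|\chi_l'|\le1/2$. Its rank is bounded by (2.7), so
$$\sum_j|\mu_j|^2\le C\tau_l^2k2^{-6l}.$$

Moreover, (2.4), (2.7) and the Cauchy–Schwarz inequality give
$$E_\nu\sum_i(V_i^l)^2/\omega(\xi_i)\le Ck2^{-4l}.$$
Lemma 2.4 now yields
$$E_\nu\big[(V^l)^T\nabla\Psi-\operatorname{div}V^l\big]\le C\frac{b+l}{2^l\theta}+10\lambda+Ck\theta2^{-3l}\le C(1+l)2^{-l}\Lambda+10\lambda.$$
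Sum over $l$. The divergences cancel, and $\lambda\log k\le\log(ek^2)\log k\le C\sqrt k\le C\Lambda$. This proves (2.6). □

### 2.2. Stable Duality for Vector-Maximization Problems

Let $K_i\subset R^{n_i}$, $n_i\ge1$, be proper cones, that is, closed convex pointed cones with nonempty interior. Put $K=\prod_{i=1}^kK_i$ and $n=\sum_in_i$, and denote the dual cones by $K_i^*$ and $K^*$. We assume the following.

- Each $f_i:K_i\to R_+$ is upper semicontinuous, concave, positively homogeneous of degree one, and not identically zero.
- $X\subset K$ is a convex body that is normal, meaning $(X-K)\cap K=X$.

Each $f_i$ is then superadditive, increasing for the order of $K_i$, and positive on $\operatorname{int}K_i$. The setting of [15] is that of continuous criteria on $K_i=R_+^{n_i}$. There a normal set has nonempty interior as soon as it contains a positive vector.

Define
$$f_i^*(p^i)=\inf\{(p^i)^Tx^i:\ x^i\in K_i,\ f_i(x^i)\ge1\},\qquad p^i\in K_i^*,$$
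$$P=\{p\in K^*:\ p^Tx\le1\ \ \forall x\in X\}.$$
By homogeneity, $f_i^*(p^i)$ is the largest $\gamma\ge0$ such that $\gamma f_i(x^i)\le(p^i)^Tx^i$ on $K_i$. So it agrees with Thach's conjugate on the orthant.

An upper semicontinuous concave homogeneous function is the infimum of its linear majorants. Hence $f_i^*$ satisfies the same assumptions as $f_i$, and $f_i^{**}=f_i$. Likewise $P$ is a normal convex body in $K^*$. The bipolar theorem for $X-K$ gives $X=\{x\in K:\ p^Tx\le1\ \forall p\in P\}$. Thus the primal and dual problems
$$f_i(x^i)\to\max,\ \ i=1,\dots,k,\quad s.t.\ \ x\in X,\tag{2.8}$$
$$f_i^*(p^i)\to\max,\ \ i=1,\dots,k,\quad s.t.\ \ p\in P\tag{2.9}$$
play symmetric roles.

A feasible point is weakly Pareto efficient if no feasible point is strictly better in every criterion. Let $X_{WE}$ be the set of these points for (2.8), and write
$$f(x)=(f_1(x^1),\dots,f_k(x^k)),\qquad D(x,p)=\sum_if_i(x^i)f_i^*(p^i).$$
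Since $f>0$ on $\operatorname{int}X$, we have $f(x)\ne0$ on $X_{WE}$.

**Example 2.5.** The Leontief function $f_i(x^i)=\min_jx^i_j$ on $R_+^{n_i}$ has the conjugate $f_i^*(p^i)=\sum_jp_j^i$ (cf. [13]).

**Example 2.6.** Let $X=[0,1]^2$ and $f_i(x^i)=x^i$. For $t<1$, the only solution $p\in P$ of $D(x,p)=1$ is $(1,0)$ at $x=(1,t)$, and $(0,1)$ at $x=(t,1)$. So no continuous rule solves (1.1) exactly.

The next lemma is the duality of [14, 15] in the present setting.

**Lemma 2.7.** *We have $D(x,p)\le1$ on $X\times P$. A point $\bar x\in X$ belongs to $X_{WE}$ if and only if $D(\bar x,p)=1$ for some $p\in P$.*

*Proof.* Clearly $D(x,p)\le p^Tx\le1$. If $D(\bar x,p)=1$, a point strictly better than $\bar x$ would violate this inequality.

Conversely, let $\bar x\in X_{WE}$ and $F=\{x\in K:\ f(x)\ge f(\bar x)\}$. Suppose $x\in F\cap\operatorname{int}(X-K)$. For a small $a\in\operatorname{int}K$, normality gives $x+a\in X$, while $f(x+a)\ge f(\bar x)+f(a)>f(\bar x)$. This is impossible.

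By separation there is therefore $p\ne0$ with $\sup_{X-K}p^Tx\le\inf_Fp^Tx$. Then $p\in K^*$, and we can normalize so that $\max_Xp^Tx=1$. Thus $p\in P$. Since $F$ is a product, homogeneity gives $D(\bar x,p)=\inf_Fp^Tx\ge1$. □

We can now state the stable strong duality theorem.

**Theorem 2.8.** *Under the assumptions of this subsection, for every $\varepsilon\in(0,1)$ there is a map $\pi_\varepsilon:R^k_+\setminus\{0\}\to\operatorname{int}P$ such that*
$$1-\varepsilon\le D\big(x,\pi_\varepsilon(f(x))\big)\le1,\qquad\forall x\in X_{WE},\tag{2.10}$$
$$d_P(\pi_\varepsilon(y),\pi_\varepsilon(y'))\le\frac C\varepsilon\sqrt{k\min\{k,\log(en/k)\}}\;d(y,y'),\qquad\forall y,y'.\tag{2.11}$$
*For each $x\in X_{WE}$, the vectors $\pi_\varepsilon(f(x))$ have cluster points as $\varepsilon\to0$, and every cluster point satisfies the exact equation (1.1). The same statements hold with (2.8) and (2.9) interchanged.*

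*Proof.* For each nonempty $S\subset\{1,\dots,k\}$, the function
$$H_S(z,p)=\log\sum_{i\in S}e^{z_i}f_i^*(p^i)$$
is finite on $R^k\times\operatorname{int}P$, convex and $1$-Lipschitz in $z$, and concave in $p$. Let $\pi^S$ be the map given by Theorem 2.1. For $y$ with support $S$, put $\pi_\varepsilon(y)=\pi^S(z)$, where $z_i=\log y_i$ for $i\in S$ and $z_i=0$ otherwise.

If $y,y'$ have the same support, then $d(y,y')=\|z-z'\|$. Otherwise $d(y,y')=\infty$. This proves (2.11).

Let $x\in X_{WE}$ and $y=f(x)$. The concave function $D(x,\cdot)$ has the same supremum on $\operatorname{int}P$ as on $P$, and this supremum is $1$ by Lemma 2.7. Hence $D(x,\pi_\varepsilon(y))\ge e^{-\varepsilon}\ge1-\varepsilon$, which gives (2.10).

The assertion on cluster points follows from compactness of $P$ and upper semicontinuity of $D(x,\cdot)$. The last assertion follows by symmetry. □

By (2.1), the estimate (2.11) controls the ratios of all dual criteria $f_i^*$, all costs $p^Ta$ with $a\in K$, and all slacks $1-p^Ta$ with $a\in X$.

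On orthants we have $d(f(x),f(x'))\le d(x,x')$ and $d(p,p')\le d_P(p,p')$. So the next theorem shows that (2.11) is optimal up to an absolute factor for small $\varepsilon$. This remains true if the rule may depend on all of $x$ and only the individual prices have to be stable.

**Theorem 2.9.** *For all $2\le k\le n$ there is a problem (2.8), with Leontief criteria and a polytope $X\subset R^n_+$, that has the following property. Let $0<\varepsilon\le10^{-6}$. Suppose that a map $\pi$ from the positive vectors of $X_{WE}$ to $P$ satisfies*
$$D(x,\pi(x))\ge1-\varepsilon,\qquad d(\pi(x),\pi(x'))\le L\,d(x,x')$$
*for all such $x,x'$. Then $L\ge c\Lambda/\varepsilon$.*

*Proof.* We use the criteria of Example 2.5. If $x$ is constant on each block, then $D(x,p)=p^Tx$.

For $k\le3$ take $X=[0,1]^n$, so that $P=\{p\ge0:\ \sum_jp_j\le1\}$. Let $x$ equal $1$ on the first block and $1-4\varepsilon$ elsewhere. Define $x'$ in the same way with the second block. The prices in the first block sum to at least $3/4$ at $x$ and to at most $1/4$ at $x'$. Since $d(x,x')\le8\varepsilon$, we get $L\ge1/(8\varepsilon)$. This suffices because $\Lambda\le3$. From now on let $k\ge4$.

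*Step 1: the problem.* Put $\beta=\max\{1,\lfloor b/4\rfloor\}$. Let $m\ge1$ be the largest power of two with $m\beta\le k/4$, and put $N=m\beta$. Then
$$k/8<N\le k/4,\qquad\beta\ge b/8,\qquad m2^\beta\le n/2.\tag{2.12}$$
The last inequality is clear for $\beta=1$. For $\beta\ge2$ it follows from $m\le k/8$ and $2^\beta\le en/k$.

Let $U$ be an orthogonal $m\times m$ matrix with entries $\pm m^{-1/2}$, that is, a normalized Hadamard matrix. For a vector $u=(u_{a\sigma})$ indexed by $1\le a\le m$ and $\sigma\in\{-1,1\}^\beta$, define the $m\times\beta$ matrices
$$M(u)_{aj}=m\sum_\sigma\sigma_ju_{a\sigma},\qquad\mathcal Au=U^TM(u).$$

Write vectors of $R^n$ as $(w^+,w^-,u,r)$, where $w^\pm\in R^{m\times\beta}$ and $r$ has $n'=n-2N-m2^\beta\ge0$ coordinates. Each coordinate of $w^\pm$ is a block by itself. Divide the other $n-2N$ coordinates arbitrarily into $k-2N$ nonempty blocks. Let $P_0$ be the polytope given by
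$$u\ge0,\qquad\sum_\sigma u_{a\sigma}=\frac1m,\qquad w^\pm_{aj}=\frac{1\pm(\mathcal Au)_{aj}}{2N}\ge0,\qquad r_j=\frac1n.$$
Taking all $u_{a\sigma}$ equal shows that $P_0$ contains a positive vector. Hence $P=(P_0-R_+^n)\cap R_+^n$ is a normal polytope with nonempty interior. Put $X=\{x\ge0:\ p^Tx\le1\ \forall p\in P\}$. Its dual feasible set is $P$.

*Step 2: a width estimate.* Under the first two constraints of $P_0$, the matrix $M(u)$ ranges over $[-1,1]^{m\times\beta}$. So on $P_0$ the matrix $\mathcal Au$ ranges over all matrices whose columns belong to
$$Y=\{v\in[-1,1]^m:\ Uv\in[-1,1]^m\}.$$
Let $h(\xi)=\max_{P_0}\langle\xi,\mathcal Au\rangle$, and let $\xi$ be uniformly distributed on $[-1,1]^{m\times\beta}$. Then $h(\xi)$ is the sum of the values of the support function $h_Y$ at the columns of $\xi$.

The polar $Y^\circ$ is the convex hull of $4m$ Euclidean unit vectors. It is covered by at most $\binom{4m}m$ simplices with a vertex at $0$, each of volume at most $1/m!$. Thus $\operatorname{vol}Y^\circ\le(16e/m)^m$. For each column, the probability that $h_Y\le m/50$ is therefore at most $(8e/50)^m<1/2$. It follows that
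$$Eh(\xi)\ge N/100.\tag{2.13}$$

*Step 3: a small gap forces correlation.* Put $t=1600\varepsilon\le1/2$. Let $y(\xi)\in R^n$ have the entries $1\pm t\xi_{aj}$ in the positions of $w^\pm_{aj}$, and $1$ elsewhere. On $P_0$,
$$y(\xi)^Tp=2+\frac{n'}n+\frac tN\langle\xi,\mathcal Au\rangle.$$
Hence $g(\xi):=\max_Py(\xi)^Tp=2+n'/n+th(\xi)/N\le4$. The positive vector $x(\xi)=y(\xi)/g(\xi)$ lies in $X$ and is constant on blocks. By Lemma 2.7 it belongs to $X_{WE}$. Moreover,
$$d(x(\xi),x(\xi'))\le2d(y(\xi),y(\xi'))\le4t\|\xi-\xi'\|.\tag{2.14}$$

Let $p=\pi(x(\xi))$, and denote its $u$-part by $u(\xi)$. Choose $\tilde p\in P_0$ with $\tilde p\ge p$, and denote its $u$-part by $\tilde u$. From
$$g(\xi)-4\varepsilon\le y(\xi)^Tp\le y(\xi)^T\tilde p\le g(\xi)$$
we obtain
$$\langle\xi,\mathcal A\tilde u\rangle\ge h(\xi)-\frac{4\varepsilon N}t,\qquad\sum_a\delta_a\le4\varepsilon,$$
where $\delta_a=\sum_\sigma(\tilde u_{a\sigma}-u_{a\sigma}(\xi))\in[0,1/m]$. Since $U$ is orthogonal, the sum of the squares of the entries of $\mathcal A(\tilde u-u(\xi))$ is at most $\beta\sum_a(m\delta_a)^2\le4\varepsilon N$. By the Cauchy–Schwarz inequality,
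$$\langle\xi,\mathcal Au(\xi)\rangle\ge h(\xi)-N/400-2\sqrt\varepsilon\,N.$$
With (2.13) this gives
$$E\langle\xi,\mathcal Au(\xi)\rangle\ge N/200.\tag{2.15}$$

*Step 4: stability limits correlation.* By (2.14), each $u_{a\sigma}(\cdot)$ is Lipschitz and satisfies $\|\nabla u_{a\sigma}\|_1\le4tL\,u_{a\sigma}$ almost everywhere. For every entry $\xi_\alpha$ of $\xi$, integration by parts gives
$$E[\xi_\alpha u_{a\sigma}]=\tfrac12E[(1-\xi_\alpha^2)\,\partial_\alpha u_{a\sigma}].$$
All coefficients of the linear map $\mathcal A$ have modulus $\sqrt m$, and $\sum_{a,\sigma}u_{a\sigma}\le1$. Therefore
$$E\langle\xi,\mathcal Au(\xi)\rangle\le\frac{\sqrt m}2\sum_{a,\sigma}E\|\nabla u_{a\sigma}\|_1\le2tL\sqrt m.$$
Comparing with (2.15) and using (2.12), we conclude that
$$L\ge\frac{\sqrt{N\beta}}{400t}\ge\frac{c\Lambda}\varepsilon.\qquad\square$$

## 3. Optimization over the Weakly Pareto Efficient Set

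Keep the assumptions of Subsection 2.2, and let $q:X\to R_+$ be continuous and concave, normalized by $\max_Xq=1$. Consider
$$\max q(x),\quad s.t.\ \ x\in X_{WE},\tag{3.1}$$
and put $q^*=\sup_{X_{WE}}q$. In [15], a problem of this type is reduced to a monotonic optimization problem over $P$. We approximate it by an unconstrained problem in $k$ variables, whose Lipschitz constant is bounded in terms of $k$, $n$ and the accuracy alone.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there is a map $x_\varepsilon:R^k\to\operatorname{int}X$ with the following properties.*

(a) *There are no $z\in R^k$ and $x\in X$ with $f(x)>e^{2\varepsilon}f(x_\varepsilon(z))$ in every coordinate.*

(b) *The function $z\mapsto\log q(x_\varepsilon(z))$ is $C\Lambda\varepsilon^{-2}$-Lipschitz.*

(c) *The value $q_\varepsilon=\sup_zq(x_\varepsilon(z))$ satisfies $q_\varepsilon\ge q^*-\varepsilon$, and $q_\varepsilon\to q^*$ as $\varepsilon\to0$.*

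*Proof.* Put $\Phi(z,x)=\sum_ie^{z_i}f_i(x^i)$. Apply Theorem 2.1 on $X$, with accuracy $\varepsilon^2$, to $H=\log\Phi+\varepsilon q$. Call the resulting map $x_\varepsilon$. By concavity, its near-optimality extends to comparison with boundary points:
$$\log\Phi(z,x_\varepsilon(z))+\varepsilon q(x_\varepsilon(z))\ge\log\Phi(z,x)+\varepsilon q(x)-\varepsilon^2,\qquad\forall x\in X.\tag{3.2}$$
Hence $\Phi(z,x)\le e^{2\varepsilon}\Phi(z,x_\varepsilon(z))$, which gives (a). Since $q>0$ on $\operatorname{int}X$, assertion (b) follows from (2.1).

Let $\bar x\in X_{WE}$, and choose $\bar p\in P$ with $D(\bar x,\bar p)=1$. For $\delta>0$ put $z_i=\log(f_i^*(\bar p^i)+\delta)$. Then $\Phi(z,\bar x)\ge1$, while $\Phi(z,\cdot)\le1+\delta\max_X\sum_if_i$ on $X$. Using (3.2) with $x=\bar x$ and letting $\delta\to0$ gives $q_\varepsilon\ge q(\bar x)-\varepsilon$. Thus $q_\varepsilon\ge q^*-\varepsilon$.

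Finally, suppose $\varepsilon_j\to0$ and $x_{\varepsilon_j}(z_j)\to\hat x$. If some $x\in X$ were strictly better than $\hat x$ in every criterion, upper semicontinuity of the $f_i$ would contradict (a) for large $j$. So $\hat x\in X_{WE}$. Compactness of $X$ and continuity of $q$ now give $\limsup_{\varepsilon\to0}q_\varepsilon\le q^*$. □

## References

[1] P.N. Anh and T.V. Thang, *Optimality condition and quasi-conjugate duality with zero gap in nonconvex optimization*, Optim. Lett., **14** (2020), 2021–2037.

[2] Y. Dagan and G. Kur, *A bounded-noise mechanism for differential privacy*, arXiv:2012.03817.

[3] A. Epasto, M. Mahdian, V. Mirrokni and M. Zampetakis, *Optimal approximation–smoothness tradeoffs for soft-max functions*, arXiv:2010.11450.

[4] B. Ghazi, R. Kumar and P. Manurangsi, *On avoiding the union bound when answering multiple differentially private queries*, Proc. Conference on Learning Theory, 2021.

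[5] M. Hardt and K. Talwar, *On the geometry of differential privacy*, Proc. ACM Symposium on Theory of Computing, 2010.

[6] J.-B. Hiriart-Urruty, *Lipschitz $r$-continuity of the approximate subdifferential of a convex function*, Math. Scand., **47** (1980), 123–134.

[7] T. Kesselheim, M. Molinaro and S. Singla, *Online and bandit algorithms beyond $\ell_p$ norms*, Proc. ACM-SIAM Symposium on Discrete Algorithms, 2023.

[8] Y.T. Lee and M.-C. Yue, *Universal barrier is $n$-self-concordant*, Math. Oper. Res., **46** (2021), 1129–1148.

[9] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[10] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[11] V.Yu. Protasov, *Antinorms on cones: duality and applications*, Linear Multilinear Algebra, **70** (2022), 7387–7413.

[12] T. Steinke and J. Ullman, *Between pure and approximate differential privacy*, J. Privacy Confidentiality, **7**(2) (2016), 3–22.

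[13] P.T. Thach, *Dual preference in Leontief production problem and its extension*, Vietnam J. Math., **32** (2004), 209–218.

[14] P.T. Thach and T.V. Thang, *Conjugate duality for vector-maximization problems*, J. Math. Anal. Appl., **376**(1) (2011), 94–102.

[15] T.V. Thang and N.D. Truong, *Conjugate duality for concave maximization problems and applications*, Nonlinear Funct. Anal. Appl., **25**(1) (2020), 161–174.
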